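# Sum-of-Squares Approaches the Exact Minimax Error of Outlier-robust Mean Estimation under Certifiable Moment Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators based on sum-of-squares (SoS) are usually analyzed by finding an identifiability proof and rewriting it in the SoS proof system. We show that for large families of distributions this step is automatic, and that the canonical SoS program is optimal including the constant. Our benchmark is the minimax error with unlimited samples and computation, in the worst case over the dimension.

For certifiably bounded $k$th moments, the program with a simple rounding estimates the mean within a factor $1+\eta$ of this benchmark. Its degree is $(2/\eta)^{O(k)}$ for every corruption rate $\varepsilon\in(0,\frac12)$. The proof turns a pseudo-expectation into a statistical lower bound.

We then consider any class defined by certifiable polynomial conditions on directional moments that include sub-exponential tail bounds. Every true polynomial identifiability statement about finitely many candidates and directions has, up to an additive $\eta$, an SoS proof whose degree is independent of the dimension and the sample size. For fixed $\varepsilon<\frac12$ and $\eta$, this gives the minimax error plus $\eta$ in polynomial time, with a non-explicit exponent. For general classes with only finitely many moments, we lose a further factor $\sqrt2$.

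## 1 Introduction

Robust mean estimation asks for the mean of a high-dimensional distribution when an adversary controls part of the sample. The first efficient algorithms with nearly dimension-free error appeared in [DKK+16, LRV16]. We work in the strong contamination model.

**Definition 1.1 ($\varepsilon$-corruption).** Points $z_1,\dots,z_n$ are an $\varepsilon$-corruption of $x_1^*,\dots,x_n^*$ if $z_i\ne x_i^*$ for at most $\varepsilon n$ indices. The changes may depend arbitrarily on the sample.

The mean cannot be identified once $\varepsilon$ reaches the breakdown point $\frac12$. Below it, some error remains even for an estimator that is handed the contaminated distribution $P$ itself. Such an estimator can do no better than the center of the smallest ball containing all plausible means. We write $\operatorname{rad}$ for the radius of that ball.

**Definition 1.2 (Minimax error).** For a class $\mathcal C$ of distributions on Euclidean spaces, let
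$$R_{\mathcal C}(\varepsilon)=\sup_{d}\ \sup_{P\text{ on }\mathbb R^d}\ \operatorname{rad}\{\mu_D:\ D\in\mathcal C,\ d_{TV}(D,P)\le\varepsilon\}.$$

Minimum distance estimators come within a factor 2 of this value for every class [DL88, ZJS22a], but are not known to be efficient in general. The SoS method [KSS18, HL18] gives efficient estimators. It needs an SoS certificate for the distributional assumption, and an SoS proof that the assumption identifies the mean.

The second ingredient has been found case by case. For Gaussians, SoS seemed weaker than filtering until Kothari, Manohar and Zhang [KMZ22] gave a new analysis. Near the breakdown point, filtering gave suboptimal rates [ZJS22b] and the SoS analyses did not apply. Chen, Sridharan and Steurer [CSS24] then found an overlap argument showing that the canonical program is optimal up to a constant factor under certifiably bounded moments. In both cases the apparent weakness lay in the analysis. This suggests the following question.

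> *Once the distributional assumption is certifiable, does the canonical program achieve everything that is statistically possible?*

We show that it does, up to an arbitrarily small loss, for Euclidean mean estimation in the two settings below. The proofs do not require knowing the value of the minimax error.

### 1.1 Our Results

Write $M_q^D(v)=\mathbb E_{X\sim D}\langle X-\mu_D,v\rangle^q$ and $\delta=1-2\varepsilon$.

#### 1.1.1 Certifiably bounded moments

For even $k\ge2$, let $\mathcal C_k$ consist of all $D$ for which $\|v\|^k-M_k^D(v)$ is a sum of squares. Up to scaling, this is the assumption encoded by the program in [CSS24]. The class $\mathcal C_2$ contains all distributions with covariance at most $I$. Put $R_k=R_{\mathcal C_k}$.

**Theorem 1.3.** *For every even $k$ there is $c=c(k)$ with the following property. Let $\varepsilon\in(0,\frac12)$, let $\eta,\tau\in(0,1)$, and let $D\in\mathcal C_k$ be a distribution on $\mathbb R^d$. Given an $\varepsilon$-corruption of $n\ge(2d/(\varepsilon\delta\eta\tau))^c$ independent samples, the canonical program of degree $L=(2/\eta)^{O(k)}$ yields, in time $n^{O(L)}$, a vector $\hat\mu$ such that*
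$$\|\hat\mu-\mu_D\|\le(1+\eta)\,R_k(\varepsilon)$$
*with probability at least $1-\tau$.*

The degree does not depend on $\varepsilon$. The factor $1+\eta$ cannot be replaced by any number below 1, whatever the running time and sample size (Lemmas A.1 and A.3). The supremum over dimensions is harmless: restricting it to dimensions at most $d$ retains a $\sqrt{d/(d+1)}$ fraction of its value (Lemma A.1).

#### 1.1.2 General moment classes

**Definition 1.4 (Moment class).** Give the variable $s$ weight 2 and the variable $a_q$ weight $q$. A *condition* is a polynomial $g(s,a_2,a_3,\dots)$ whose monomials all have the same positive even weight $|g|$. It defines the form
$$g^D(v)=g\big(\|v\|^2,M_2^D(v),M_3^D(v),\dots\big).$$
A finite or countable list of conditions defines the *moment class* of all $D$, in all dimensions, for which every $g^D$ is a sum of squares. The class is

- *light-tailed* if, for some $B$, the list contains $(Bk)^ks^{k/2}-a_k$ for every even $k$;
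- *heavy-tailed of even order $k$* if the list contains $B^ks^{k/2}-a_k$ and all other conditions involve only $s,a_2,\dots,a_{k-1}$.

We call these distinguished conditions the *tail conditions*. The other conditions are arbitrary. They can express identity covariance, symmetry, hypercontractivity or bounds on cumulants. Subgaussian distributions and isotropic log-concave distributions lie in light-tailed classes [DHPT25, Sto26]. Our benchmark is always the minimax error of the certifiable class itself.

**Theorem 1.5.** *Fix a light-tailed moment class $\mathcal C$, a rate $\varepsilon\in(0,\frac12)$ and $\eta>0$. There is $c=c(\mathcal C,\varepsilon,\eta)$ with the following property. Given an $\varepsilon$-corruption of $n\ge(2d/\tau)^c$ independent samples from $D\in\mathcal C$ on $\mathbb R^d$, the canonical program yields, in time $n^c$, a vector $\hat\mu$ such that*
$$\|\hat\mu-\mu_D\|\le R_{\mathcal C}(\varepsilon)+\eta$$
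*with probability at least $1-\tau$. For a heavy-tailed class, the same holds with error $\sqrt2R_{\mathcal C}(\varepsilon)+\eta$.*

This follows from a completeness theorem (Theorem 2.5). For light-tailed classes, every true polynomial statement about the moments of finitely many candidates along finitely many directions has an SoS proof of constant degree, up to an additive $\eta$. It does not matter how the statement was first proved.

The same theorem gives the minimax error plus $\eta$ for well-conditioned light-tailed linear regression. For covariance and higher moments it gives twice the minimax error plus $\eta$ (Section 2.5).

#### 1.1.3 Gaussian distributions

The Gaussians with covariance at most $I$ form a light-tailed class. Besides the tail conditions with $B=1$, its conditions are $s-a_2$, $\pm(a_{2q}-(2q-1)!!\,a_2^q)$ and $-a_{2q+1}^2$. Adding $a_2-s$ gives the Gaussians with identity covariance.

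**Corollary 1.6.** *For each of these two classes, and for fixed $\varepsilon\in(0,\frac12)$ and $\eta>0$, the mean can be estimated from $\varepsilon$-corrupted samples to the minimax error plus $\eta$ in polynomial time.*

For comparison, [DKK+18] comes within a factor $\sqrt2$ of the optimum for identity covariance, small $\varepsilon$ and additive contamination. Near the breakdown point, [CSS24, PN26] obtain the Gaussian rate up to constant factors.

The exponent in Theorem 1.5 comes from a compactness argument, and we give no bound on it. The statistical query lower bound of [DKS17] suggests that it must grow as $\varepsilon$ and $\eta$ tend to zero. Since our exponent depends on $\varepsilon$, Corollary 1.6 does not settle the question in [CSS24] of a Gaussian algorithm that is also polynomial in $1/\delta$.

### 1.2 Technical Overview

**Many candidates.** The usual identifiability proof compares two candidates, so it bounds the diameter of the set of plausible means. The diameter determines the radius only up to a factor $\sqrt2$, and this gap is real.

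For example, let $P$ have independent coordinates, each equal to $(\varepsilon(1-\varepsilon))^{-1/2}$ with probability $\varepsilon$ and to 0 otherwise. Negating one coordinate gives a member of $\mathcal C_2$ at distance $\varepsilon$ from $P$. The resulting means form a simplex whose radius tends to $2\sqrt{\varepsilon/(1-\varepsilon)}$. Half the diameter is at most $\sqrt{2\varepsilon/\delta}$ by [CSS24]. We therefore reason about $m$ candidates at once.

**Rounding.** We choose the pseudo-expectation that maximizes the pseudo-variance of $\mu$. Its mean is within one pseudo-standard deviation of every real solution. It remains to bound the pseudo-variance by roughly $R_{\mathcal C}(\varepsilon)^2$.

**From pseudo-expectations to lower bounds.** After reweighting, the pseudo-random vector $\mu$ is a fixed vector plus a fluctuation that has small variance in every fixed direction. We take $m$ such reweightings and give each fluctuation a new coordinate axis.

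Along this axis, a data point receives a value drawn from the pseudo-law of its inner product with the fluctuation. This pseudo-law is univariate, so an actual law has the same moments. The result is an actual instance with $m$ plausible means, whose variance nearly equals the pseudo-variance.

**Completeness.** A statement about $m$ candidates and $r$ directions concerns the moments of a bounded number of measures on $\mathbb R^r$. We list inequalities between these moments that SoS can prove. A moment theorem shows that any numbers satisfying the whole list come from an actual instance. Putinar's theorem then derives the statement from finitely many of the inequalities, by an identity that involves neither $n$ nor $d$.

**Earlier ideas.** Lemma 2.1 is the argument of [CSS24]. Its tightness up to constants for all $\varepsilon$ is what we use to make the degree in Theorem 1.3 uniform. The reweighting follows [BRS11, BKS17], and the rounding is a relaxed Chebyshev center in the sense of [EBT08]. Putinar's theorem in a bounded number of variables was used as a black box in [DMN13]. Converting a relaxed solution into a lower bound is analogous to Raghavendra's theorem [Rag08], although our lower bounds are information-theoretic.

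### 1.3 Notation

For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. An inequality is *provable* if it has an SoS proof from the system under discussion. For a vector $\theta$ of variables, $\widetilde{\operatorname{Var}}(\theta)=\tilde{\mathbb E}\|\theta\|^2-\|\tilde{\mathbb E}\theta\|^2$. Superscripts index copies of a system, and all copies share the input $z$.

For points $c_1,\dots,c_m$ with average $\bar c$, we often use
$$\frac1m\sum_j\|c_j-\bar c\|^2=\frac1{2m^2}\sum_{j\ne l}\|c_j-c_l\|^2\le\operatorname{rad}\{c_1,\dots,c_m\}^2.\tag{1}$$
As is customary, we ignore numerical precision in semidefinite programming.

### 1.4 Organization

Sections 2.1 and 2.2 treat bounded moments. Section 2.3 proves the completeness theorem. Section 2.4 gives the rounding and proves Theorems 1.3 and 1.5. Section 2.5 treats regression and higher moments. The appendices contain lower bounds, standard facts and the sampling argument.

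## 2 Robust Estimation via Sum-of-Squares

### 2.1 The canonical program and coarse bounds

Let $M_q^x(v)=\frac1n\sum_i\langle x_i-\mu,v\rangle^q$. The canonical system for $\mathcal C_k$, in variables $w,x,\mu,b,Q$, is
$$\mathcal A=\left\{\begin{array}{l}
w_i^2=w_i,\quad w_i(x_i-z_i)=0\quad(i\in[n])\\[2pt]
\frac1n\sum_iw_i=1-\varepsilon+b^2,\qquad\mu=\frac1n\sum_ix_i\\[2pt]
\|v\|^k-M_k^x(v)=\|Qv^{\otimes k/2}\|^2
\end{array}\right\}.$$
The last equation is imposed coefficientwise in $v$, so we may substitute any vector of polynomials for $v$. If the uncorrupted points have empirical distribution in $\mathcal C_k$, they give a real solution.

**Lemma 2.1 (after [CSS24]).** *For two copies of $\mathcal A$, put $o=\frac1n\sum_iw_i^1w_i^2$ and $\Delta=\|\mu^1-\mu^2\|^2$. The following are provable in degree $O(k)$:*
$$o\ge\delta,\qquad o\,\Delta^k\le2^k\Delta^{k/2},\qquad\Delta\le\rho^2,\quad\text{where }\rho=\min\{2\delta^{-1/k},\,8\varepsilon^{1-1/k}/\delta\}.$$

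*Proof.* Put $e_i=w_i^1w_i^2$. The inequality $e_i\ge w_i^1+w_i^2-1$ gives $o\ge\delta$.

Let $y_i^j=\langle x_i^j-\mu^j,\mu^1-\mu^2\rangle$. The axioms give $\frac1n\sum_i(y_i^j)^k\le\Delta^{k/2}$ and $e_i(y_i^2-y_i^1)=e_i\Delta$. Hence
$$o\,\Delta^k=\frac1n\sum_ie_i(y_i^2-y_i^1)^k\le2^k\Delta^{k/2}.$$
With $o\ge\delta$, Fact B.2 gives $\Delta\le4\delta^{-2/k}$.

Since $\sum_iy_i^j=0$, we also have $o\Delta=\frac1n\sum_i(1-e_i)(y_i^1-y_i^2)$. Multiply by $(\lambda\Delta)^{k-1}$, where $\lambda=\delta/(8\varepsilon)$, and apply $\pm ys^{k-1}\preceq s^k+y^k$ with $s=\lambda\Delta$. This gives
$$\delta\lambda^{k-1}\Delta^k\le4\varepsilon\lambda^k\Delta^k+2\Delta^{k/2}.$$
Thus $\Delta^k\le4(8\varepsilon)^{k-1}\delta^{-k}\Delta^{k/2}$, and Fact B.2 gives the second bound on $\Delta$. ∎

Lemma A.2 states that $R_k(\varepsilon)\ge(2\varepsilon)^{1-1/k}\delta^{-1/k}$. Treating $\varepsilon\le\frac14$ and $\varepsilon\ge\frac14$ separately for the first inequality, we obtain
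$$\rho\le16R_k(\varepsilon),\qquad R_k(\varepsilon)\ge\delta^{-1/k}-1.\tag{2}$$

Near the breakdown point, three candidates cannot be pairwise far apart. This already gives the sharp constant there.

**Lemma 2.2.** *There is $L=O(k)$ such that every degree-$L$ pseudo-expectation satisfying $\mathcal A$ has*
$$\widetilde{\operatorname{Var}}(\mu)^{1/2}\le\delta^{-1/k}+3\le R_k(\varepsilon)+4.$$

*Proof.* Take the product of three copies of the pseudo-expectation. Let $o_{jl}$ be the overlaps, and put
$$\sigma_{jl}=\frac{\|\mu^j-\mu^l\|^2}{4\delta^{-2/k}},\qquad T=\sigma_{12}\sigma_{13}\sigma_{23}.$$
Lemma 2.1 proves $0\le\sigma_{jl}\le1$ and $o_{jl}\sigma_{jl}^k\le\delta$.

Boolean variables satisfy $w^1w^2+w^1w^3+w^2w^3\ge w^1+w^2+w^3-1$, so $o_{12}+o_{13}+o_{23}\ge\frac12$. Therefore $\frac12T^k\le\sum_{j<l}o_{jl}T^k\le3\delta$, and $\tilde{\mathbb E}T\le(6\delta)^{1/k}$.

We now use Goodman's bound on triangle density [Goo59]. Put $p=\tilde{\mathbb E}\sigma_{12}$. The product structure gives
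$$\tilde{\mathbb E}\,\sigma_{12}\sigma_{13}=\tilde{\mathbb E}_1\big(\tilde{\mathbb E}_2\sigma_{12}\big)^2\ge p^2.$$
Expanding $\sigma_{12}(1-\sigma_{13})(1-\sigma_{23})\ge0$ yields $\tilde{\mathbb E}T\ge p(2p-1)$. Hence $2p\le1+2(6\delta)^{1/k}$. Since $\widetilde{\operatorname{Var}}(\mu)=2p\,\delta^{-2/k}$, its square root is at most $\delta^{-1/k}+6^{1/k}$. The last inequality of the lemma follows from (2). ∎

### 2.2 From pseudo-expectations to lower bounds

**Theorem 2.3.** *Let $\eta\in(0,1)$. There is $L=(2/\eta)^{O(k)}$ such that, whenever $\mathcal A$ has a real solution, every degree-$L$ pseudo-expectation satisfying $\mathcal A$ has*
$$\widetilde{\operatorname{Var}}(\mu)\le(1+\eta)^2R_k(\varepsilon)^2.$$

*Proof.* Write $V=\widetilde{\operatorname{Var}}(\mu)$ and $R=R_k(\varepsilon)$. If $R\ge4/\eta$, Lemma 2.2 suffices. So assume $R<4/\eta$, which gives $\rho\le64/\eta$ by (2). Set
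$$m=\lceil512/\eta\rceil,\quad\theta=\eta/4,\quad K=20m^2,\quad\kappa=\Big(\frac{\theta}{12mK}\Big)^k,\quad N=\lceil m^4/\kappa^2\rceil.$$
Note that $\rho\le m$. We take $L=O(kN+k^2)=(2/\eta)^{O(k)}$.

Translate the input so that the real solution has mean 0. Substituting this solution for the second copy in Lemma 2.1 proves $\|\mu\|^2\le\rho^2$.

**Step 1: Reweighting.** Let $\phi=\frac12(\mu/\rho,\ \|\mu\|^2/\rho^2)$, a vector with $d+1$ entries. Then $\|\phi\|^2\le\frac12$ is provable. For a unit vector $q$, the polynomials
$$1\pm\langle q,\phi\rangle=\tfrac12\|q\pm\phi\|^2+\tfrac12(1-\|\phi\|^2)$$
are provably nonnegative in degree $O(k)$.

Let $\lambda$ and $q$ be the top eigenvalue and a unit top eigenvector of the pseudo-covariance of $\phi$. Put $a=\tilde{\mathbb E}\langle q,\phi\rangle$, so that $|a|<1$. With probability $(1\pm a)/2$, reweight by $1\pm\langle q,\phi\rangle$.

This preserves the pseudo-expectation on average. It moves $\tilde{\mathbb E}\phi$ by $\pm\lambda q/(1\pm a)$, so it increases $\|\tilde{\mathbb E}\phi\|^2$ by at least $\lambda^2$ on average.

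Repeat this step $N$ times. Since $\|\tilde{\mathbb E}\phi\|^2\le1$ throughout, there is a stage at which $\mathbb E\lambda^2\le1/N$. Draw $m$ independent outcomes $\tilde{\mathbb E}_1,\dots,\tilde{\mathbb E}_m$ of that stage, and let $\Lambda$ be their product. By Markov's inequality, all of them have $\lambda\le\kappa$ except with probability $1/m$.

The quantity
$$W=\frac1{2m^2}\sum_{j\ne l}\Lambda\|\mu^j-\mu^l\|^2$$
has expectation $(1-1/m)V$. Both $W$ and $V$ lie in $[0,\rho^2/2]$ by Lemma 2.1. We may therefore fix outcomes that all have $\lambda\le\kappa$ and satisfy $W\ge V-\rho^2/m$.

**Step 2: A new space.** Define
$$\bar\mu_j=\tilde{\mathbb E}_j\mu^j,\qquad\xi_j=\mu^j-\bar\mu_j,\qquad r_j^2=\tilde{\mathbb E}_j\|\xi_j\|^2,\qquad s_j=\max\{r_j,\rho/\sqrt m\}.$$
Let $H=\operatorname{span}\{\bar\mu_1,\dots,\bar\mu_m\}\oplus\mathbb R^m$, which has dimension at most $2m$. To $h=(u,a)\in H$ we associate the vector of polynomials
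$$v(h)=u+\sum_ja_j\xi_j/s_j.$$

Let $c_j=(\bar\mu_j,\ (r_j^2/s_j)\mathbf e_j)\in H$, where $\mathbf e_j$ is the $j$th basis vector. Then $\langle c_j,h\rangle=\Lambda\langle\mu^j,v(h)\rangle$. These points will be the means of our candidates.

We have $(r_j^2/s_j)^2\ge r_j^2-\rho^2/m$. For $j\ne l$ we also have $\Lambda\|\mu^j-\mu^l\|^2=\|\bar\mu_j-\bar\mu_l\|^2+r_j^2+r_l^2$. Hence
$$\frac1{2m^2}\sum_{j\ne l}\|c_j-c_l\|^2\ge W-\frac{\rho^2}m\ge V-\frac{2\rho^2}m.\tag{3}$$

**Step 3: The map $v$ is nearly an isometry.** Consider the inner product of two vectors, each of which is some $\xi_j$ or a constant vector of norm at most $\rho$. It provably lies in $[-4\rho^2,4\rho^2]$.

Its pseudo-standard deviation under $\Lambda$ is at most $5\rho^2\sqrt\kappa$. To see this, note that the pseudo-covariance $C_j$ of $\xi_j$ has operator norm at most $4\rho^2\kappa$ and trace at most $\rho^2$. There are three nonconstant cases.

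- For constant $q$, the variance of $\langle\xi_j,q\rangle$ is at most $4\rho^4\kappa$.
- For $j\ne l$, the variance of $\langle\xi_j,\xi_l\rangle$ is $\operatorname{Tr}(C_jC_l)\le4\rho^4\kappa$.
- Up to an additive constant, $\|\xi_j\|^2$ equals $\langle\phi^j,(-4\rho\bar\mu_j,2\rho^2)\rangle$. Its variance is at most $20\rho^4\kappa$.

Now let $\|h\|=1$. Then $\rho\,v(h)=\rho u+\sum_j\beta_j\xi_j$ with $\sum_j|\beta_j|\le m$. Expand $A=\|v(h)\|^2$ and $B_j=\langle\mu^j,v(h)\rangle$ into the inner products above, and use $\rho\le m$. Both provably lie in $[-K,K]$, and both have pseudo-variance at most $K^2\kappa$. Consequently,
$$0\le\Lambda(B_j-\Lambda B_j)^k\le(2K)^k\kappa,\qquad0\le\Lambda A^{k/2}-(\Lambda A)^{k/2}\le(2K)^k\kappa.$$
The second estimate uses the following identity, with $p=k/2$ and $\bar A=\Lambda A$:
$$A^p-\bar A^p-p\bar A^{p-1}(A-\bar A)=(A-\bar A)^2\sum_{i=0}^{p-2}(i+1)\bar A^iA^{p-2-i}.\tag{4}$$

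The two expressions just bounded are forms of degree $k$ in $h$. By Fact B.3, each is $\preceq(6m)^k(2K)^k\kappa\|h\|^k=\theta^k\|h\|^k$. Moreover,
$$0\preceq\Lambda A=\|u\|^2+\sum_ja_j^2r_j^2/s_j^2\preceq\|h\|^2.$$
As polynomials in $h$, we therefore have
$$\Lambda\|v(h)\|^k\preceq(1+\theta^k)\|h\|^k,\qquad\Lambda\big(B_j-\langle c_j,h\rangle\big)^k\preceq\theta^k\|h\|^k.$$

Define
$$f_{ij}(h)=\langle x_i^j,v(h)\rangle-\langle c_j,h\rangle=\langle x_i^j-\mu^j,v(h)\rangle+\big(B_j-\langle c_j,h\rangle\big).$$
Apply Fact B.1 to this sum, and apply the moment axiom of copy $j$ at $v(h)$. We obtain
$$\Lambda\frac1n\sum_if_{ij}(h)^k\preceq(1+\theta)^{k-1}(1+\theta^k+\theta)\|h\|^k\preceq(1+2\theta)^k\|h\|^k.\tag{5}$$

**Step 4: An actual instance.** Put $y_{ij}=\langle z_i,\xi_j\rangle/s_j$. The functionals
$$p\mapsto\tilde{\mathbb E}_j[w_i^j\,p(y_{ij})],\qquad p\mapsto\tilde{\mathbb E}_j[(1-w_i^j)\,p(y_{ij})]$$
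on univariate polynomials of degree at most $k+2$ are nonnegative on squares. By Fact B.5, there is an actual law $\pi_{ij}$ on $\{0,1\}\times\mathbb R$ that reproduces both of them up to degree $k$.

Draw $i\in[n]$ uniformly. Given $i$, draw $(\omega_j,Y_j)\sim\pi_{ij}$ independently for $j\in[m]$. Let $Z=(\Pi z_i,Y)\in H$, where $\Pi$ projects onto the span of the $\bar\mu_j$. Let $P$ be the law of $Z$.

Both this conditional law and $\Lambda$ are products over $j$. Expanding into monomials and using $w_i^jx_i^j=w_i^jz_i$ gives
$$\mathbb E\big[\omega_j\langle Z-c_j,h\rangle^q\big]=\Lambda\frac1n\sum_iw_i^jf_{ij}(h)^q\qquad(0\le q\le k).\tag{6}$$
In particular, $\varepsilon_j:=\Pr[\omega_j=0]\le\varepsilon$.

Define $t_j\in H$ by
$$\varepsilon_j\langle t_j-c_j,h\rangle=\Lambda\frac1n\sum_i(1-w_i^j)f_{ij}(h)\qquad(h\in H).\tag{7}$$
If $\varepsilon_j=0$, the right side vanishes by Cauchy–Schwarz, and we take $t_j=c_j$.

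Let $D_j$ be the law of the vector that equals $Z$ when $\omega_j=1$ and equals $t_j$ otherwise. Then $d_{TV}(D_j,P)\le\varepsilon$. Since $\Lambda\frac1n\sum_if_{ij}=0$, equations (6) and (7) show that $D_j$ has mean $c_j$.

The binary form $y^k-\bar y^k-k\bar y^{k-1}(y-\bar y)$ is nonnegative, so it is a sum of squares. Substitute $y=f_{ij}(h)$ and $\bar y=\langle t_j-c_j,h\rangle$, multiply by $1-w_i^j$, and apply $\Lambda\frac1n\sum_i$. The last term vanishes by (7), which leaves
$$\varepsilon_j\langle t_j-c_j,h\rangle^k\preceq\Lambda\frac1n\sum_i(1-w_i^j)f_{ij}(h)^k.$$
Together with (5) and (6), this gives $M_k^{D_j}(h)\preceq(1+2\theta)^k\|h\|^k$.

After scaling by $1/(1+2\theta)$, the $D_j$ are members of $\mathcal C_k$ within distance $\varepsilon$ of a common distribution. By (1), (2) and (3),
$$V\le(1+2\theta)^2R^2+\frac{2\rho^2}m\le\big((1+\eta/2)^2+\eta\big)R^2\le(1+\eta)^2R^2.\qquad∎$$

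### 2.3 SoSizing every proof of identifiability

Fix a moment class $\mathcal C$ and $\varepsilon<\frac12$. The canonical system $\mathcal A_t$ is obtained from $\mathcal A$ by two changes. We replace $\varepsilon$ by $\varepsilon+1/t$. We also replace the moment axiom by
$$g\big(\|v\|^2,M_2^x(v),M_3^x(v),\dots\big)+\tfrac1t\|v\|^{|g|}=\|Q_gv^{\otimes|g|/2}\|^2$$
for each of the first $t$ conditions $g$.

For large $t$, the system contains a tail condition and $\varepsilon+1/t$ is bounded away from $\frac12$. After rescaling, Lemma 2.1 then proves
$$\|\mu^1-\mu^2\|^2\le\rho_0^2,\tag{8}$$
where $\rho_0$ and the degree of the proof depend only on $\mathcal C$ and $\varepsilon$.

**Definition 2.4 (Identifiability statement).** A *configuration* consists of

- a Euclidean space $H$, possibly of dimension zero;
- distributions $D_1,\dots,D_m\in\mathcal C$ on $H$, all within total variation distance $\varepsilon$ of a common distribution;
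- vectors $u_1,\dots,u_r$ of norm at most 1 that span $H$.

Its *profile* consists of the numbers $\langle u_a,u_b\rangle$ and the mixed moments $\mathbb E_{X\sim D_j}\prod_a\langle X-\mu_{D_1},u_a\rangle^{\alpha_a}$.

An *identifiability statement* is a finite list of polynomials $F,G_1,\dots,G_p$ in the profile such that every configuration with $G_1,\dots,G_p\ge0$ has $F\ge0$.

Thus the implication only has to be true in dimension at most $r$. Given $m$ copies of $\mathcal A_t$ and vectors $u_a$ of polynomials, we evaluate the profile by averaging over $x_1^j,\dots,x_n^j$ in place of $D_j$.

**Theorem 2.5 (Completeness).** *Fix an identifiability statement. Assume either that $\mathcal C$ is light-tailed, or that $\mathcal C$ is heavy-tailed of order $k$, $r=1$, and the statement involves only moments of order less than $k$.*

*For every $\eta>0$ and $L_0$ there are $t_0$ and $L$, independent of $n$, $d$ and the input, with the following property. Let $\mathcal B$ be a system containing $m$ copies of $\mathcal A_t$ with $t\ge t_0$. Let $u_1,\dots,u_r$ be affine in its variables. If $\mathcal B$ proves all $\|u_a\|^2\le1$ and all $G_b\ge0$ in degree $L_0$, then it proves $F\ge-\eta$ in degree $L$.*

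*Proof.* **Step 1: Statistics.** Let $U$ have columns $u_1,\dots,u_r$, and let $\Gamma=U^\top U$. For nonempty $S\subseteq[m]$, put
$$e_i^S=\prod_{j\in S}w_i^j\prod_{j\notin S}(1-w_i^j).$$
This indicates that exactly the copies in $S$ keep point $i$. For a polynomial $f$ in $y\in\mathbb R^r$, define
$$\lambda_S(f)=\frac1n\sum_ie_i^S\,f\big(U^\top(z_i-\mu^1)\big),\qquad\lambda_j(f)=\frac1n\sum_i(1-w_i^j)\,f\big(U^\top(x_i^j-\mu^1)\big).$$
We call these functionals *cells*. Put $\Lambda_j=\lambda_j+\sum_{S\ni j}\lambda_S$ and $b_j=\Lambda_j(y)$. Modulo the axioms,
$$\Lambda_j(f)=\frac1n\sum_if\big(U^\top(x_i^j-\mu^1)\big).$$

The *statistics* are the entries of $\Gamma$ and the values of the cells on monomials $y^\alpha$. In the heavy-tailed case we use only $|\alpha|\le k$. The profile is a linear function of the statistics.

**Step 2: Provable inequalities.** Consider the following polynomial constraints on the statistics.

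1. $\sigma^2\le C_\sigma^2$ for each statistic $\sigma$, with a suitable constant $C_\sigma$.
2. $\zeta^\top\Gamma\zeta\ge0$ for every $\zeta\in\mathbb R^r$, and $\Gamma_{aa}\le1$ for every $a$.
3. $\lambda(f^2)\ge0$ for every cell $\lambda$ and every $f$, with $\deg f\le k/2$ in the heavy-tailed case.
4. $\Lambda_j(1)=1$, $b_1=0$, $\sum_S\lambda_S(1)\le1$, and $\lambda_j(1)\le\varepsilon+\gamma$ for every $\gamma>0$.
5. For every $j$, every condition $g$, every $\gamma>0$, and every linear functional $\mathcal L$ on forms of degree $|g|$ in $\zeta$ that is nonnegative on squares,
$$\mathcal L\Big[g\big(\zeta^\top\Gamma\zeta,\ \Lambda_j\langle y-b_j,\zeta\rangle^2,\ \Lambda_j\langle y-b_j,\zeta\rangle^3,\dots\big)+\gamma\,(\zeta^\top\Gamma\zeta)^{|g|/2}\Big]\ge0.$$
6. $G_1,\dots,G_p\ge0$.

Each single constraint is provable for all sufficiently large $t$, in a degree independent of $t$, $n$, $d$ and the input. Items 2 and 6 follow from the hypotheses. Items 3 and 4 follow from the axioms, since Boolean polynomials equal their squares.

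For item 5, substitute $v=U\zeta$ in the axiom for $g$. The bracket becomes a sum of squares in $\zeta$ and the program variables. Applying $\mathcal L$ leaves a sum of squares in the program variables.

For item 1, the entries of $\Gamma$ provably lie in $[-1,1]$. Given $\alpha$, choose a tail condition of order $k\ge|\alpha|$. Hurwitz's form of the AM–GM inequality [Hur91] gives $\pm y^\alpha\preceq1+\sum_ay_a^k$. Each cell $\lambda$ is a summand of some $\Lambda_j$, so
$$\pm\lambda(y^\alpha)\le1+\sum_a\Lambda_j(y_a^k)\le1+2^k\sum_a\Big(M_k^{x^j}(u_a)+\langle\mu^j-\mu^1,u_a\rangle^k\Big).$$
The tail condition and (8) bound the right side by a constant $C_\sigma$. Multiplying $C_\sigma-\sigma\ge0$ by $C_\sigma+\sigma\ge0$ proves item 1.

**Step 3: Numbers satisfying the constraints come from a configuration.** Now treat the statistics as real numbers that satisfy items 1–6.

The cone of sums of squares of a fixed degree is closed. By duality, and by letting $\gamma\to0$, item 5 shows that
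$$g\big(\zeta^\top\Gamma\zeta,\ \Lambda_j\langle y-b_j,\zeta\rangle^2,\dots\big)\quad\text{is a sum of squares in }\zeta.\tag{9}$$

We next represent each cell by a positive measure on $\mathbb R^r$, denoted $\nu_S$ or $\nu_j$.

- In the light-tailed case, (9) and items 2–4 give $\lambda(y_a^k)\le2^k((Bk)^k+\|b_j\|^k)$ for all even $k$. Fact B.6 gives a measure with exactly the moments of $\lambda$.
- In the heavy-tailed case, $r=1$. Fact B.5 gives a measure with the same moments below order $k$ and no larger $k$th moment.

Define the probability measures
$$D_j'=\nu_j+\sum_{S\ni j}\nu_S,\qquad P'=\sum_S\nu_S+\Big(1-\sum_S\lambda_S(1)\Big)\cdot(\text{unit mass at }0).$$
Both dominate $\sum_{S\ni j}\nu_S$, which has mass at least $1-\varepsilon$. Hence $d_{TV}(D_j',P')\le\varepsilon$.

Statement (9) remains true with the moments of $D_j'$ in place of $\Lambda_j$. In the heavy-tailed case this is because only the $k$th central moment can change, it can only decrease, and it appears only in the tail condition.

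Let $\zeta\in\ker\Gamma$. A tail condition forces $\langle y,\zeta\rangle=\langle b_j,\zeta\rangle$ almost surely under $D_j'$. Since $d_{TV}(D_j',D_1')\le2\varepsilon<1$ and $b_1=0$, this constant is zero. So every $D_j'$ is supported on $H=\operatorname{range}\Gamma$.

Push all the measures forward by $y\mapsto\Gamma^{-1/2}y$, using the pseudo-inverse. Call the resulting candidates $D_j$, and let $\hat u_a$ be the $a$th column of $\Gamma^{1/2}$. Substituting $\zeta=\Gamma^{-1/2}v$ in (9), for $v\in H$, shows that $D_j\in\mathcal C$.

The vectors $\hat u_a$ span $H$ and have Gram matrix $\Gamma$. They also satisfy $\langle\Gamma^{-1/2}y,\hat u_a\rangle=y_a$ for $y\in H$. We have therefore built a configuration whose profile agrees with the given numbers in every entry used by the statement. By item 6, $F\ge0$.

**Step 4: A finite certificate.** Item 1 confines the statistics to a product of compact intervals. By Step 3, no point of this compact space satisfies items 2–6 together with $F\le-\eta$. Finitely many of these closed constraints therefore imply $F>-\eta$.

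These constraints and $F$ involve finitely many statistics. Add item 1 for each of those statistics, and call the resulting list $h_1,\dots,h_N\ge0$. Fact B.7 gives an identity
$$F+\eta=\Sigma_0+\sum_i\Sigma_ih_i,$$
where each $\Sigma_i$ is a sum of squares in the statistics. The identity does not depend on $n$, $d$ or the input.

Choose $t_0$ so that all the $h_i\ge0$ are provable. Substituting the polynomials of Step 1 and the proofs of Step 2 gives the required SoS proof. ∎

**Corollary 2.6.** *For every $\eta>0$ there are $t$ and $L$, depending only on $\mathcal C,\varepsilon,\eta$, such that every degree-$L$ pseudo-expectation satisfying $\mathcal A_t$ has $\widetilde{\operatorname{Var}}(\mu)\le R_{\mathcal C}(\varepsilon)^2+\eta$ in the light-tailed case. In the heavy-tailed case the bound is $2R_{\mathcal C}(\varepsilon)^2+\eta$.*

*Proof.* Write $R=R_{\mathcal C}(\varepsilon)$. In the light-tailed case take $r=m$, let $\bar\mu$ be the average of the $m$ means, and put
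$$F=R^2-\frac1m\sum_j\Big(2\rho_0\langle\mu_{D_j}-\bar\mu,u_j\rangle-\rho_0^2\|u_j\|^2\Big).$$
The $j$th summand is at most $\|\mu_{D_j}-\bar\mu\|^2$, so $F\ge0$ on every configuration by (1).

Apply Theorem 2.5 with accuracy $\eta'$ and $u_j=(\mu^j-\bar\mu)/\rho_0$. The bound $\|u_j\|^2\le1$ follows from (8). We obtain a proof of
$$\frac1m\sum_j\|\mu^j-\bar\mu\|^2\le R^2+\eta'.$$
Under the product of $m$ copies of the pseudo-expectation, the left side has value $(1-1/m)\widetilde{\operatorname{Var}}(\mu)$. Take $m$ large and $\eta'$ small.

In the heavy-tailed case take $m=2$, $r=1$ and
$$F=4R^2-2\rho_0\langle\mu_{D_2}-\mu_{D_1},u\rangle+\rho_0^2\|u\|^2.$$
Substituting $u=(\mu^2-\mu^1)/\rho_0$ gives $2\widetilde{\operatorname{Var}}(\mu)\le4R^2+\eta'$. ∎

We do not know whether the factor $\sqrt2$ can be removed for every heavy-tailed class. Theorem 2.3 removes it for $\mathcal C_k$.

### 2.4 Rounding

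> **Algorithm 2.7.** Among the degree-$L$ pseudo-expectations satisfying the canonical system, find one that maximizes $\widetilde{\operatorname{Var}}(\mu)$. Output $\hat\mu=\tilde{\mathbb E}\mu$.

The objective is concave in $\tilde{\mathbb E}$, and the problem can be written as a semidefinite program.

**Lemma 2.8.** *Let $V$ be the maximal pseudo-variance. The mean $\mu^*$ of every real solution satisfies $\|\hat\mu-\mu^*\|^2\le V$.*

*Proof.* Mix $\tilde{\mathbb E}$ with evaluation at the real solution, giving the latter weight $\lambda$. The mixture has pseudo-variance
$$(1-\lambda)V+\lambda(1-\lambda)\|\hat\mu-\mu^*\|^2.$$
This is at most $V$. Divide by $\lambda$ and let $\lambda\to0$. ∎

If the objective is only within $\beta$ of its supremum $V$, the same computation gives the bound $(V+\beta/\lambda)/(1-\lambda)$. Approximate maximizers therefore suffice.

*Proof of Theorem 1.5.* Take $t$ and $L$ from Corollary 2.6 with accuracy $\eta^2/4$. Apply Lemma C.1 with $\gamma=\min\{1/t,\eta/2,\tau\}$. With probability at least $1-\tau$, the modified sample is a real solution of $\mathcal A_t$, and its mean is within $\eta/2$ of $\mu_D$. Lemma 2.8 and Corollary 2.6 finish the proof. ∎

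*Proof of Theorem 1.3.* Apply Lemma C.1 with $\gamma=\tau\varepsilon\delta(\eta/4)^k$. Scale the input by $(1+\gamma)^{-1/k}$, and run Algorithm 2.7 on $\mathcal A$ with corruption rate $\varepsilon+\gamma$. The scaled modified sample is a real solution.

By Theorem 2.3 and Lemma 2.8, the error after scaling back is at most
$$(1+\gamma)(1+\eta)R_k(\varepsilon+\gamma)+\gamma.$$
Lemma A.3 gives $R_k(\varepsilon+\gamma)\le(1+O(\eta))R_k(\varepsilon)$, and Lemma A.2 gives $\gamma\le\eta R_k(\varepsilon)$. Dividing $\eta$ by an absolute constant proves the theorem. ∎

### 2.5 Application: Regression and Higher Moments

Let the unit vector $e$ select the response coordinate of $Z\sim D$. The least-squares slope $\theta_D$ minimizes $\operatorname{Var}\langle Z,e-\theta\rangle$ over $\theta\perp e$. Define $R^{\rm reg}_{\mathcal C}(\varepsilon)$ as in Definition 1.2, with $\theta_D$ in place of $\mu_D$.

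**Theorem 2.9.** *Let $\mathcal C$ be light-tailed and include a condition $a_2-c_0s$ with $c_0>0$. For fixed $\varepsilon\in(0,\frac12)$ and $\eta>0$, with sample size, time and confidence as in Theorem 1.5, one can compute $\hat\theta$ with*
$$\|\hat\theta-\theta_D\|\le R^{\rm reg}_{\mathcal C}(\varepsilon)+\eta.$$

This applies, for example, to jointly Gaussian data with covariance between $c_0I$ and $I$.

*Proof.* Let $\Sigma$ be the empirical covariance of the $x_i$. Add to $\mathcal A_t$ a variable $\theta$ and the equations
$$\langle\theta,e\rangle=0,\qquad(I-ee^\top)\Sigma(e-\theta)=0.$$
They imply $M_2^x(e)=M_2^x(\theta)+M_2^x(e-\theta)$. For large $t$ we can therefore prove
$$\tfrac{c_0}2\big(1+\|\theta\|^2\big)\le M_2^x(e-\theta)\le M_2^x(e)\le4B^2+1.$$
Hence $\|\theta\|^2\le\rho_1^2$ for a constant $\rho_1$.

Take $m$ copies and the directions $u_0=e$ and $u_j=\theta^j/\rho_1$. As side conditions $G$, use the provable equations
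$$\|u_0\|^2=1,\quad\langle u_j,u_0\rangle=0,\quad\operatorname{Cov}_{D_j}\big(\langle Z,u_l\rangle,\langle Z,u_0-\rho_1u_j\rangle\big)=0\qquad(j,l\in[m]).$$
In a configuration satisfying them, $u_1,\dots,u_m$ span $u_0^\perp$. So $\rho_1u_j$ is the slope of $D_j$ for the response direction $u_0$. Moment classes are rotation invariant, so (1) bounds the variance of these $m$ slopes by $R^{\rm reg}_{\mathcal C}(\varepsilon)^2$.

Theorem 2.5 now gives
$$(1-1/m)\widetilde{\operatorname{Var}}(\theta)\le R^{\rm reg}_{\mathcal C}(\varepsilon)^2+\eta'.$$
Maximize $\widetilde{\operatorname{Var}}(\theta)$ and apply Lemma 2.8 to $\theta$. By Lemma C.1, the covariance of the modified sample is within $\gamma$ of the true covariance in operator norm. Its slope is therefore within $O_{\mathcal C}(\gamma)$ of $\theta_D$. Take $m$ large and $\eta',\gamma$ small. ∎

For $q\ge2$, let $\omega_q$ be the supremum of $|M_q^D(1)-M_q^{D'}(1)|$ over one-dimensional $D,D'\in\mathcal C$ with $d_{TV}(D,D')\le2\varepsilon$. Both distributions are within $\varepsilon$ of their average. So the minimax error for the $q$th central moment is at least $\omega_q/2$, already in one dimension.

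**Theorem 2.10.** *Let $\mathcal C$ be light-tailed, or heavy-tailed of order greater than $q$. For fixed $q$, $\varepsilon\in(0,\frac12)$ and $\eta>0$, with sample size, time and confidence as in Theorem 1.5, the form $\hat M(v)=\tilde{\mathbb E}M_q^x(v)$ satisfies*
$$\sup_{\|v\|=1}|\hat M(v)-M_q^D(v)|\le\omega_q+\eta.$$
*Any pseudo-expectation of sufficiently large constant degree satisfying $\mathcal A_t$, for a sufficiently large constant $t$, may be used.*

*Proof.* Take $m=2$ and $r=1$. The polynomials $\omega_q\pm(M_q^{D_1}(u)-M_q^{D_2}(u))$ are nonnegative on every configuration. Apply Theorem 2.5 with accuracy $\eta/2$ and a constant unit vector $u$. The values $t_0$ and $L$ do not depend on $u$. Substitute the modified sample of Lemma C.1 for the second copy, and apply $\tilde{\mathbb E}$ to the first. ∎

## A Information-Theoretic Lower Bounds

**Lemma A.1.** *Let $\mathcal C$ be a moment class.*

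*(a) Suppose $r<R_{\mathcal C}(\varepsilon')$ for some $\varepsilon'<\varepsilon$. There are a dimension and $p>0$ such that, for all large $n$, every estimator errs by more than $r$ with probability at least $p$ on $\varepsilon$-corrupted samples from some $D\in\mathcal C$.*

*(b) Restricting Definition 1.2 to dimensions at most $d$ gives a value of at least $\sqrt{d/(d+1)}\,R_{\mathcal C}(\varepsilon)$.*

*Proof.* (a) By Helly's theorem, there are $P$ and finitely many $D_1,\dots,D_J\in\mathcal C$ within $\varepsilon'$ of $P$ whose means lie in no ball of radius $r$. Using an optimal coupling, the adversary turns a sample from any $D_j$ into a sample from $P$. This exceeds its budget with probability $o(1)$. Every output is more than $r$ from some mean, so the estimator fails for some $j$ with probability at least $1/J-o(1)$.

(b) Take finitely many plausible means with enclosing radius $r$. The center of their smallest ball is the barycenter of a probability measure on the means at distance $r$. Draw $d+1$ independent points from this measure. Their expected empirical variance is $\frac d{d+1}r^2$. Project the corresponding distributions, and $P$, onto the span of the differences of these points. Projection preserves membership in $\mathcal C$ and does not increase total variation distance. Now apply (1). ∎

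**Lemma A.2.** $R_k(\varepsilon)\ge(2\varepsilon)^{1-1/k}\delta^{-1/k}$.

*Proof.* We symmetrize the example in [CSS24]. Let $D_\pm$ put mass $\delta$ at 0 and mass $2\varepsilon$ at $\pm(2\varepsilon\delta)^{-1/k}$. Both are within $\varepsilon$ of their average. Their $k$th central moment is $(2\varepsilon)^{k-1}+\delta^{k-1}\le1$, and their means are $\pm(2\varepsilon)^{1-1/k}\delta^{-1/k}$. ∎

**Lemma A.3.** *Let $0<\gamma\le\delta/4$, $\beta=\gamma/(\varepsilon+\gamma)$ and $\theta=4(\beta/\delta)^{1/k}$. Then*
$$R_k(\varepsilon+\gamma)\le\frac{1+\theta}{1-\beta}R_k(\varepsilon).$$
*In particular, the nondecreasing function $R_k$ is continuous on $(0,\frac12)$.*

*Proof.* Consider the members of $\mathcal C_k$ within $\varepsilon+\gamma$ of some $P$. Any two share mass at least $\delta/2$. By Hölder's inequality, their means differ by at most $4\delta^{-1/k}$. Translate so that one of the means is 0.

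In $P$ and in each member, replace $X$ by $\chi X$, where $\chi$ is an independent Bernoulli variable with mean $1-\beta$. The total variation distances become at most $\varepsilon$, and the means are multiplied by $1-\beta$. We have
$$\chi X-(1-\beta)\mu=\chi(X-\mu)+(\chi-1+\beta)\mu,\qquad\mathbb E(\chi-1+\beta)^k\,\|\mu\|^k\le\beta\,\frac{4^k}\delta=\theta^k.$$
By Fact B.1, the new $k$th moment form is $\preceq(1+\theta)^k\|v\|^k$. Scaling by $1/(1+\theta)$ returns to $\mathcal C_k$. ∎

## B Preliminaries

### B.1 Sum-of-Squares Toolkit

All our axioms are equations $f_j=0$. A degree-$L$ proof of $p\ge0$ is an identity $p=\sum_iq_i^2+\sum_jr_jf_j$ in which every term has degree at most $L$. Sums and products of provable inequalities are provable, and degrees add under products.

A degree-$L$ pseudo-expectation is a linear functional on polynomials of degree at most $L$. It maps 1 to 1, is nonnegative on squares, and vanishes on multiples of the axioms. With $N$ variables and axioms, these functionals form the feasible set of a semidefinite program of size $N^{O(L)}$.

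**Fact B.1.** Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. In particular, for even $k$ and $\theta>0$,
$$(a+b)^k\preceq(1+\theta)^{k-1}\big(a^k+\theta^{1-k}b^k\big).$$
A valid inequality in a bounded number of Boolean variables is provable in bounded degree.

**Fact B.2.** Let $\Delta$ be a sum of squares and let $\rho>0$. A proof of $\Delta^k\le\rho^k\Delta^{k/2}$ gives a proof of $\Delta\le\rho^2$ of the same degree.

*Proof.* Scale so that $\rho=1$, and put $X=\Delta^{k/2}$. Then $1-X=(1-X)^2+(X-X^2)\ge0$. Identity (4) with $A=\Delta$ and $\bar A=1$ gives $\frac k2(\Delta-1)\preceq X-1$. ∎

**Fact B.3.** Let $f$ be a form of even degree $k$ in $N$ variables with $|f|\le\beta$ on the unit sphere. Then $\pm f(h)\preceq(3N)^k\beta\|h\|^k$.

*Proof.* By polarization, the entries of the symmetric tensor of $f$ are at most $(k^k/k!)\beta\le3^k\beta$ in absolute value. Its square flattening therefore has operator norm at most $N^{k/2}3^k\beta$. ∎

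**Fact B.4.** We use three standard operations on pseudo-expectations.

- A product of degree-$L$ pseudo-expectations on disjoint variables is a degree-$L$ pseudo-expectation. Its moment matrix is a principal submatrix of a Kronecker product.
- If $p\ge0$ has a proof of degree $L_0$ and $\tilde{\mathbb E}p>0$, then the reweighting $f\mapsto\tilde{\mathbb E}[pf]/\tilde{\mathbb E}p$ is a pseudo-expectation of degree $L-L_0$ for the same axioms.
- Suppose a polynomial in the program variables and further variables $h$ is a sum of squares modulo the axioms. Applying a pseudo-expectation of sufficient degree leaves a sum of squares in $h$.

### B.2 Moment Problems

**Fact B.5 (Truncated moment problem; see [Sch17, Chapter 9]).** Let $k$ be even. Let $\lambda$ be a linear functional on univariate polynomials of degree at most $k$ that is nonnegative on squares. There is a positive measure $\nu$ on $\mathbb R$ with $\int y^q\,d\nu=\lambda(y^q)$ for $q<k$ and $\int y^k\,d\nu\le\lambda(y^k)$.

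Indeed, by Fact B.1 and duality, $\lambda$ is a nonnegative combination of evaluations on the projective line. One discards the evaluation at infinity.

**Fact B.6 ([Nus65]; see [Sch17, Chapter 14]).** Let $\lambda$ be a linear functional on $\mathbb R[y_1,\dots,y_r]$ that is nonnegative on squares. If $\sum_{q\ge1}\lambda(y_a^{2q})^{-1/(2q)}=\infty$ for every $a$, then $\lambda$ is integration against a positive measure on $\mathbb R^r$.

**Fact B.7 ([Put93]).** Let $h_1,\dots,h_N$ be polynomials in finitely many variables, including a polynomial $C_\sigma^2-\sigma^2$ for each variable $\sigma$. Every polynomial that is strictly positive on $\{h_1,\dots,h_N\ge0\}$ equals $\Sigma_0+\sum_i\Sigma_ih_i$ for some sums of squares $\Sigma_i$.

## C From Distributions to Samples

Fix a moment class and an integer $t$. In the heavy-tailed case, let $k$ be the order of the class. In the light-tailed case, let $k$ be any fixed even number larger than all moment orders in the first $t$ conditions.

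**Lemma C.1.** *There is $c$, depending only on the class, $t$ and $k$, with the following property. Let $\gamma\in(0,1)$, and draw $n\ge(2d/\gamma)^c$ independent samples from a member $D$ on $\mathbb R^d$. With probability at least $1-\gamma$, changing at most $\gamma n$ of them gives an empirical distribution $\hat D$ such that:*

1. *$g^{\hat D}(v)+\gamma\|v\|^{|g|}$ is a sum of squares for each of the first $t$ conditions $g$;*
2. *$\|\mu_{\hat D}-\mu_D\|\le\gamma$, and $|M_q^{\hat D}(v)-M_q^D(v)|\le\gamma$ for all unit $v$ and all $q<k$.*

*Proof.* Translate so that $\mu_D=0$. The tail condition bounds all raw moments $\mathbb EX^\alpha$ with $|\alpha|\le k$ by a constant, and it gives $\mathbb E\|X\|^k\le Cd^{k/2}$.

For a threshold $T\ge1$, replace each sample of norm greater than $T$ by 0. The expected fraction replaced is at most $Cd^{k/2}/T^k$. Truncation changes each raw moment of order less than $k$ by at most $Cd^{k/2}/T$. It subtracts a sum of squares from the form $\mathbb E\langle X,v\rangle^k$.

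By Chebyshev's inequality, with probability at least $1-\gamma/2$, all empirical raw moments of the truncated sample of order at most $k$ are within $T^k\sqrt{2(d+1)^k/(\gamma n)}$ of their expectations.

Central moments are fixed polynomials in raw moments. Given $\beta\in(0,1)$, choose first $T$ and then $n$ polynomially large in $2d/(\beta\gamma)$. Using Markov's inequality for the number of replacements, the following hold with probability at least $1-\gamma$:

- at most $\gamma n$ samples are replaced;
- the mean and the forms $M_q^{\hat D}$ for $q<k$ are coefficientwise within $\beta$ of those of $D$;
- $M_k^{\hat D}$ is coefficientwise within $\beta$ of a form that is $\preceq M_k^D$.

Among the first $t$ conditions, the variable $a_k$ can occur only in a tail condition, where its coefficient is $-1$. So each $g^{\hat D}$ is a sum of squares plus a form bounded by $(2d)^{O(1)}\beta$ on the unit sphere. Take $\beta=(\gamma/(2d))^{c'}$ for a sufficiently large constant $c'$. Fact B.3 gives the first claim, and the coefficient bounds give the second. ∎
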